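\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Secure Hybrid Digital-Analog Coding at Fixed Delay, High SNR and Small Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ Gaussian source is sent with a fixed blocklength $n$ over a bandwidth-matched Gaussian wiretap channel, and the intended receiver has Gaussian side information. Let $\epsilon$ be the leakage per sample, and let $N_1$ and $N_2$ be the noise variances of the receiver and the eavesdropper. All results concern the limit in which $\epsilon$ and $\lambda=(N_1/N_2)\ln(1/\epsilon)$ both tend to zero, with the power and $N_2$ fixed. For $n=1$, the asymptotic minimum distortion over all stochastic encoders is found, uniformly in the quality of the side information. When that quality is fixed, it is $3\sqrt3\lambda/(2\pi)$ times the source variance. The factor $1/\epsilon$ paid by uncoded transmission is thus replaced by $\ln(1/\epsilon)$. For every $n$ and a fixed quality of side information, the minimum distortion is found to within a factor of four. If the eavesdropper's signal must also imitate the output of a fixed bounded input density, chosen by the designer, the constant is found exactly for $n=8$ and $n=24$. Hybrid digital-analog schemes built on the $E_8$ and Leech lattices attain it.
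\end{abstract}

\section{Introduction}

Wyner's wiretap channel \cite{wyner} and its Gaussian version \cite{lh} show that a noisier eavesdropper can be kept ignorant of a digital message without a shared key. Lattice coset codes for the Gaussian channel are developed in \cite{osb} and \cite{llbs}, and finite-blocklength bounds for digital messages are given in \cite{ysp}.

When the source is \emph{analog}, secrecy also costs delay. With no eavesdropper and no side information, a Gaussian source is sent optimally over a bandwidth-matched Gaussian channel by scaling each sample \cite{goblick}. This has no delay and no threshold effect. A scaling encoder, however, can lower its leakage only by lowering its power.

In \cite{wn}, hybrid digital-analog schemes are shown to attain the optimum distortion under a leakage constraint and to improve with the signal-to-noise ratio (SNR). In \cite{bp}, Bagherikaram and Plataniotis treat the case in which the receiver has side information, and \cite{vps} also gives side information to the eavesdropper. The hybrid schemes of \cite{wn,bp} need unbounded blocklength. The only short code in those two works is the scaling encoder, whose high-SNR distortion is inversely proportional to the leakage. Short secure codes are studied in \cite{km} with a shared key and in \cite{su} with feedback. Neither resource is available here.

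In this paper, we ask what the best code of a \emph{fixed} length $n$ achieves in the model of \cite{bp}. The answer is governed by $\lambda=(N_1/N_2)\ln(1/\epsilon)$, where $\epsilon$ is the leakage per sample and $N_1$, $N_2$ are the two noise variances. As $\epsilon\to0$ and $\lambda\to0$, we prove the following.
\begin{itemize}
\item At zero delay ($n=1$), it is asymptotically optimal to fold the source periodically, compand it, and hide it in the fractional part of a random signal. Theorem~\ref{t1} gives the distortion for every quality of side information.
\item For every $n$ and a fixed quality of side information, the distortion is of order $\lambda$, and a lattice scheme is within a factor of four of the optimum (Theorem~\ref{t2}).
\item In the same setting, under the stronger effective secrecy criterion of \cite{hk} with the best fixed bounded cover density, the $E_8$ and Leech schemes are asymptotically optimal among all codes of their lengths (Theorem~\ref{t3}).
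\end{itemize}

Our schemes combine known tools: random coset representatives \cite{llbs}, modulo-lattice modulation \cite{kz}, periodic Wyner-Ziv mappings \cite{ct}, and companding \cite{zador}. The main contribution is the converse, which assumes no lattice structure and no continuity of the encoder. Small leakage forces the input distributions of different source values to agree at low frequencies. We turn this into a bound on the receiver's information. To our knowledge, even the order $\lambda$ was not known for this problem.

\section{Preliminaries And Related Works}

\subsection{Notation}

Logarithms are natural. We write $h$ for differential entropy, $\KL$ for relative entropy, $Q$ for the Gaussian tail function, and $\varphi_N$ for the density of $\mathcal N(0,N\mathbf I_n)$. The Fourier transform is $\hat\mu(\xi)=\int e^{-i\xi\cdot x}\mu(dx)$, and $\beta_n$ is the volume of the unit ball in $\R^n$. A set is \emph{$L$-separated} if its distinct points are at distance at least $L$. The dual of a lattice $\Lambda$ is $\Lambda^*=\{k:k\cdot x\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}$. The positive constants $c$ and $C$ depend only on quantities held fixed.

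\subsection{System Model And Problem Statement}

\underline{Source Model}: The source block $V\in\R^n$ has density $p=\varphi_{\sigma_v^2}$. The receiver knows $V'$, where $V=V'+T$, the two terms are independent and Gaussian, and $T\sim\mathcal N(0,\sigma_t^2\mathbf I_n)$ with $0<\sigma_t<\sigma_v$. After rescaling $V'$, the side information is
\begin{equation}
S=V+\tau G,\qquad \tau^{-2}=\sigma_t^{-2}-\sigma_v^{-2},
\end{equation}
where $G$ is standard Gaussian and independent of $V$.

\underline{Channel Model}: For an input $X\in\R^n$, the receiver and the eavesdropper observe
\begin{equation}
Y=X+W,\qquad Z=X+W'.
\end{equation}
The noises have densities $\varphi_{N_1}$ and $\varphi_{N_2}$ and are independent of $(V,X,G)$.

\underline{Coding Scheme}: An encoder is any Markov kernel. Given $V=v$, it draws $X$ from a law $\mu_v$ using private randomness, subject to $E\|X\|^2\le nP$. A decoder is any measurable map $\hat V=g(Y,S)$. The distortion is $D=\frac1nE\|V-\hat V\|^2$.

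\underline{Secrecy Requirements}: As in \cite{bp}, we require
\begin{equation}\label{leak}
I(V;Z)\le n\epsilon .
\end{equation}
Let $D_n$ be the infimum of $D$ under this constraint. We take $\epsilon>0$, because Gaussian convolution is injective, and so $\epsilon=0$ would make $X$ independent of $V$.

A \emph{cover} is a bounded probability density $\psi$ on $\R^n$ with second moment at most $nP$. Effective secrecy \cite{hk} with cover $\psi$ is the stronger requirement
\begin{equation}\label{stealth}
I(V;Z)+\KL(P_Z\|\psi*\varphi_{N_2})=E\,\KL(\mu_V*\varphi_{N_2}\|\psi*\varphi_{N_2})\le n\epsilon .
\end{equation}
Let $D_n^\psi\ge D_n$ be the corresponding infimum. If $X$ itself has density $\psi$, then (\ref{leak}) and (\ref{stealth}) coincide.

\underline{Asymptotic Regime}: Define
\begin{equation}
\Omega=\sqrt{\frac{\ln(1/\epsilon)}{N_2}},\qquad \lambda=N_1\Omega^2,\qquad \ell=\tau\sqrt{8\ln(1/\lambda)} .
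\end{equation}
Informally, the eavesdropper sees the frequencies below $\Omega$, and the side information reliably distinguishes source values that are more than $\ell$ apart. Limits are taken along arbitrary sequences with
\begin{equation}\label{regime}
\epsilon\to0,\qquad\lambda\to0,\qquad n,\ P,\ N_2,\ \sigma_v\text{ and the cover fixed.}
\end{equation}
The parameter $\sigma_t$ may vary unless stated otherwise.

\subsection{Related Works}

\subsubsection{Uncoded and Long-Block Schemes}
By \cite{bp}, the scaling encoder (for small $\epsilon$) and the best codes of unbounded length attain, respectively,
\begin{equation}\label{known}
D_u=\frac{\sigma_t^2}{1+\frac{\sigma_t^2N_2}{\sigma_v^2N_1}(e^{2\epsilon}-1)},\qquad
D^*=\sigma_t^2e^{-2\epsilon}\,\frac{1+P/N_2}{1+P/N_1}.
\end{equation}
For fixed $\sigma_t$ and $N_1/\epsilon\to0$, these place $D_n$ between the orders $N_1$ and $N_1/\epsilon$.

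\subsubsection{Sphere and Cube Packing}
Let $\Delta_n$ be the largest density of a lattice sphere packing in $\R^n$. The Minkowski-Hlawka theorem gives $\Delta_n\ge2^{-n}$ \cite{cs}. If $\Lambda^*$ has minimum distance $1$ and packing density $\Delta$, then a fundamental cell of $\Lambda$ has volume
\begin{equation}\label{M}
\vol(\Lambda)=M(\Delta)\stackrel{\triangle}{=}(4\pi)^n\Delta/\beta_n .
\end{equation}

\begin{defi}[Cohn and Elkies \cite{ce}]
An \emph{auxiliary function} is a real even Schwartz function $f$ on $\R^n$ with $f(0)=1$, $\int f>0$, $\hat f\ge0$, and $f(\xi)\le0$ for $\|\xi\|\ge1$. Its bound is $\Delta_f=2^{-n}\beta_n/\int f$.
\end{defi}

By \cite{viaz} and \cite{ckmrv}, there are auxiliary functions with $\Delta_f=\pi^4/384$ for $n=8$ and $\Delta_f=\pi^{12}/12!$ for $n=24$. These are the packing densities of $E_8$ and the Leech lattice.

We also use a theorem of Meir and Moser \cite{mm}. A finite or countable family of cubes, with sides at most $s$ and total volume at most $\prod_i(a_i-s)$, can be packed in a box with sides $a_1,\dots,a_n>s$.

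\subsubsection{Companding}
High-resolution quantization \cite{zador} leads to the integral
\begin{equation}
B_n=\Big(\int p^{n/(n+2)}\Big)^{1+2/n}=2\pi\sigma_v^2\Big(1+\frac2n\Big)^{1+n/2}.
\end{equation}
For $n=1$ we also need its folded version,
\begin{equation}
p_L(v)=\sum_{k\in\mathbb Z}p(v+kL),\qquad B(L)=\Big(\int_0^Lp_L^{1/3}\Big)^3=\Big(\int_\R p\,p_L^{-2/3}\Big)^3 .
\end{equation}
The Fourier series of $Lp_L$ is $1+2\sum_{k\ge1}e^{-2\pi^2\sigma_v^2k^2/L^2}\cos(2\pi kv/L)$. Hence, for $L$ bounded above,
\begin{equation}\label{fold}
c\le Lp_L\le C,\qquad |Lp_L'|\le C .
\end{equation}
The function $B$ is continuous, and $B(L)\sim L^2$ as $L\to0$. Since $\int_{-L/2}^{L/2}p^{1/3}\le B(L)^{1/3}\le\int p^{1/3}$, we have $B(L)\to B_1=6\sqrt3\pi\sigma_v^2$ as $L\to\infty$.

\section{Secure Hybrid Digital-Analog Schemes With Fixed Delay}

In this section, we first convert the wiretap channel into a secure modulo-lattice channel. We then give two analog mappings for that channel.

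\subsection{Secure Coset Modulation}

The construction follows the coset coding of \cite{llbs}. We replace its Gaussian weight by a bandlimited one, which makes the leakage exponent independent of $P$.

\emph{Codebook Generation:} Take a Schwartz probability density with compactly supported Fourier transform, and convolve it with the density proportional to $(1+\|x\|^2)^{-n-1}$. Dilate the result so that its second moment is $nP$. This gives a cover $\psi_0$ such that $\hat\psi_0$ is supported in some ball $\|\xi\|\le R$, and
\begin{equation}\label{tail}
c\le(1+\|x\|^2)^{n+1}\psi_0(x)\le C .
\end{equation}
Fix $\theta\in(0,1)$ and a lattice $\Lambda$ whose dual has minimum distance $1$. Put $\omega=\Omega/\theta$.

\emph{Encoding:} The source determines a point $u=u(V)\in\R^n/\Lambda$. The transmitter draws $X$ from
\begin{equation}
\mu^u=\omega^{-n}\vol(\Lambda)\sum_{x\in(u+\Lambda)/\omega}\psi_0(x)\,\delta_x .
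\end{equation}

\emph{Decoding:} The receiver reduces $\omega Y$ modulo $\Lambda$ and obtains
\begin{equation}\label{mod}
u(V)+\omega W \pmod\Lambda .
\end{equation}
The noise $\omega W$ has variance $\nu=\lambda/\theta^2$ per dimension.

\begin{lem}\label{l1}
For all sufficiently small $\epsilon$ and every measurable map $u$, this encoder is well defined, meets the power constraint, and satisfies (\ref{stealth}) with cover $\psi_0$.
\end{lem}
\begin{IEEEproof}
Poisson summation gives
\[
\hat\mu^u(\xi)=\sum_{k\in\Lambda^*}e^{ik\cdot u}\,\hat\psi_0(\xi+\omega k).
\]
For $\omega>R$ this equals $\hat\psi_0$ near the origin. Thus $\mu^u$ has mass one and second moment $nP$. Let $d=(\mu^u-\psi_0)*\varphi_{N_2}$, and let $H^{n+1}$ be the $L^2$ Sobolev space of order $n+1$. Then
\begin{align*}
\KL(\mu^u*\varphi_{N_2}\|\psi_0*\varphi_{N_2})&\le\int\frac{d^2}{\psi_0*\varphi_{N_2}}\stackrel{(a)}{\le}C\|\hat d\|_{H^{n+1}}^2\\
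&\stackrel{(b)}{\le}C\Big(\sum_{k\in\Lambda^*\setminus\{0\}}(\omega\|k\|)^{n+1}e^{-N_2(\omega\|k\|-R)^2/2}\Big)^2 .
\end{align*}
Here $(a)$ follows from Plancherel's theorem and the lower bound in (\ref{tail}), which survives convolution. Step $(b)$ follows from the product rule, since $\hat\psi_0\in H^{n+1}$ by (\ref{tail}). The last expression does not depend on $u$ and equals $e^{-(1-o(1))N_2\omega^2}=\epsilon^{(1-o(1))/\theta^2}$, which is eventually less than $\epsilon$.
\end{IEEEproof}

\subsection{Zero-Delay Wyner-Ziv Scheme}

Let $n=1$, $\Lambda=2\pi\mathbb Z$ and $L=\ell/\theta$.

\emph{Encoding:} Use $u(v)=2\pi B(L)^{-1/3}\int_0^vp_L^{1/3}$. This map is increasing, and $u(v+L)=u(v)+2\pi$.

\emph{Decoding:} Let $\tilde V=u^{-1}(u(V)+\omega W)$. The observation (\ref{mod}) determines the set $\tilde V+L\mathbb Z$. The receiver outputs the point of this set nearest to $S$.

\begin{lem}\label{l2}
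If $\ell$ stays bounded, this scheme has $D\le(1+o(1))\,\nu B(L)/(4\pi^2)$.
\end{lem}
\begin{IEEEproof}
By (\ref{fold}), $Lu'$ lies between positive constants and has a bounded derivative. The mean value theorem gives $|\tilde V-V|\le CL|\omega W|$, and then
\[
E(\tilde V-V)^2\le E\Big[\frac{(\omega W)^2(1+C|\omega W|)}{u'(V)^2}\Big]=(1+o(1))\frac{\nu B(L)}{4\pi^2}.
\]
The event $\mathcal E=\{\hat V\ne\tilde V\}$ requires $|S-\tilde V|\ge L/2$. It therefore requires $\tau|G|\ge\sqrt\theta L/2$ or $|\tilde V-V|\ge(1-\sqrt\theta)L/2$. These events have probabilities at most $2\lambda^{1/\theta}$ and $2e^{-c/\lambda}$.

In every case, $|\hat V-V|\le L/2+\tau|G|\le L(1+|G|)$. By H\"older's inequality, the contribution of $\mathcal E$ to the distortion is at most $CL^2\Pr(\mathcal E)^{\sqrt\theta}=o(\lambda L^2)$. This is negligible because $B(L)\ge cL^2$.
\end{IEEEproof}

\subsection{Block Scheme}

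This scheme works for every $n$ and ignores the side information. Fix $t\in(0,1)$ and a small $a>0$.

\emph{Codebook Generation:} Tile $\R^n$ by a grid of cubes of side $a$, with source probabilities $m_j$. Put
\[
\Sigma=\sum_jm_j^{n/(n+2)},\qquad s_j=\big(t\,\vol(\Lambda)/\Sigma\big)^{1/n}m_j^{1/(n+2)} .
\]
Then $\sum_js_j^n=t\,\vol(\Lambda)$. As $a\to0$, convergence of Riemann sums gives $a^2\Sigma^{1+2/n}\to B_n$, and so $\max_js_j\to0$. The box spanned by the Gram-Schmidt vectors of a basis of $\Lambda$ is a fundamental cell. For small $a$, the Meir-Moser theorem packs cubes of sides $s_j$ into it. We call these cubes slots.

\emph{Encoding:} The map $u$ takes the $j$th source cube, by a similarity, onto the concentric cube of side $ts_j$ in the $j$th slot.

\emph{Decoding:} If (\ref{mod}) lies in a slot, the receiver inverts the similarity of that slot. Otherwise it takes $0$. It then projects the result onto the ball of radius $\ln(1/\nu)$ about the origin.

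\begin{lem}\label{l3}
For every $\gamma>0$, one can choose $t$ and $a$, independently of $\nu$, so that $D\le(1+\gamma)B_n\vol(\Lambda)^{-2/n}\nu$ for all sufficiently small $\nu$.
\end{lem}
\begin{IEEEproof}
If $\|V\|>\ln(1/\nu)$, the error is at most $2\|V\|$, which contributes $o(\nu)$. Otherwise the projection does not increase the error, and the error is at most $2\ln(1/\nu)$.

By Markov's inequality, the noise carries a point of the $j$th image out of its slot with probability at most $C\nu^{5/4}s_j^{-5/2}$. The sum $\sum_jm_j^{1-5/(2n+4)}$ is finite. These events therefore contribute $O(\nu^{5/4}\ln^2(1/\nu))=o(\nu)$. The remaining distortion is at most
\[
\nu\sum_j\frac{m_ja^2}{t^2s_j^2}=\nu\,t^{-2-2/n}\,\vol(\Lambda)^{-2/n}\,a^2\Sigma^{1+2/n}.
\]
Choose $t$ close to $1$, and then $a$ small.
\end{IEEEproof}

\section{Bounds For Arbitrary Encoders}

In this section, we feed a given code with a source of density $q\le Cp$ in place of $p$. The encoder, the decoder and the relation $S=V+\tau G$ are unchanged. The density $q$ may vary along the sequence, but $C$ may not. We write $I_q$ for mutual information under $q$, and all expectations and entropies in the two proofs are taken under $q$. A related R\'enyi-type converse for fixed dimension, without secrecy, is given in \cite{tzi}.

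\subsection{The Information Available to the Receiver}

The second part of the next lemma uses the sign condition on $f$ in the frequency domain. This idea comes from the linear programming bound for designs \cite{dgs}. See \cite{ccv} for point configurations with a spectral gap in dimensions $8$ and $24$.

\begin{lem}\label{l4}
Assume (\ref{regime}). For any encoders that meet the power constraint and (\ref{leak}) under $p$,
\begin{equation}\label{cap}
I_q(V;Y)\le\ln M(1)-\frac n2\ln(2\pi e\lambda)+o(1).
\end{equation}
If they also meet (\ref{stealth}) under $p$ for a fixed cover $\psi$, then $M(1)$ may be replaced by $M(\Delta_f)$ for any auxiliary function $f$.
\end{lem}
\begin{IEEEproof}
\emph{Low frequencies.} For the first claim, let $\mu$ be the law of $X$ under $p$. For the second, let $\mu=\psi$. Fix $\theta\in(0,1)$ and put
\[
\delta(v)=\sup_{\|\xi\|\le\sqrt\theta\,\Omega}|\hat\mu_v(\xi)-\hat\mu(\xi)|\le\epsilon^{-\theta/2}\,\|(\mu_v-\mu)*\varphi_{N_2}\|_1 .
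\]
Pinsker's inequality and $q\le Cp$ give
\begin{equation}\label{delta}
E\,\delta(V)^2\le C\epsilon^{1-\theta},
\end{equation}
which decays faster than every power of $1/\Omega$.

\emph{A test kernel.} Let $J_0$ be the squared inverse Fourier transform of the indicator of $\{\|\xi\|\le1/2\}$, normalized to be a probability density. Then $\hat J_0$ vanishes outside the unit ball, and $J_0(0)=1/M(1)$. For the first claim, take $J=J_0$. For the second, take $J=(2\pi)^{-n}\hat f$, which is a probability density with $\hat J=f$ and $J(0)=1/M(\Delta_f)$.

Let $K$ be the density proportional to $e^{-\|x\|}$, and set
\[
F_0=\theta J+(1-\theta)J_0*K,\qquad F(x)=(\theta\Omega)^nF_0(\theta\Omega x).
\]
The density $F_0$ is bounded and continuous, and $F_0(x)\ge ce^{-\|x\|}$. The transform $\hat F$ is real and integrable, with $|\hat F|\le1$. For $\|\xi\|>\theta\Omega$, it is zero in the first case and nonpositive in the second. Since $\theta\Omega W$ has variance $\theta^2\lambda\to0$, dominated convergence gives
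\begin{equation}\label{hw}
h(W)+E\ln F(W)\ge\frac n2\ln(2\pi e\theta^2\lambda)+\ln(\theta J(0))-o(1).
\end{equation}

Let $a$ be a function bounded between positive constants. The variational lower bound on mutual information gives
\[
I(X;Y|V)\ge E\ln\frac{a(X)F(Y-X)}{[F*(a\mu_V)](Y)} .
\]
Since $I_q(V;Y)=h(Y)-h(W)-I(X;Y|V)$, we obtain
\begin{align}
I_q(V;Y)&\le-h(W)-E\ln F(W)+\Xi,\label{var}\\
\Xi&=h(Y)-E\ln a(X)+E\ln[F*(a\mu_V)](Y).\nonumber
\end{align}
It suffices to show that $\limsup\Xi$ can be made smaller than any positive number by the choice of $a$. Both claims then follow from (\ref{hw}) and (\ref{var}) as $\theta\to1$.

\emph{First claim.} Take $a=1$. Fourier inversion gives $F*\mu_v\le F*\mu+C\Omega^n\delta(v)$. The function
\[
r(y)=F*\mu(y)+\Omega^{-1}(1+\|y\|)^{-n-1}
\]
has integral $1+o(1)$, so $h(Y)\le-E\ln r(Y)+o(1)$. Hence
\begin{align*}
\Xi&\le E\ln\big(1+C\Omega^{n+1}\delta(V)(1+\|Y\|)^{n+1}\big)+o(1)\\
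&\stackrel{(a)}{\le}C\Omega\,E\big[\delta(V)^{1/(n+1)}(1+\|Y\|)\big]+o(1)\stackrel{(b)}{=}o(1),
\end{align*}
where $(a)$ uses $\ln(1+x)\le(n+1)x^{1/(n+1)}$, and $(b)$ follows from H\"older's inequality, (\ref{delta}) and $E\|Y\|^2\le C$.

\emph{Second claim.} Let $a$ be a fixed trigonometric polynomial with $\inf a>0$. For large $\Omega$,
\begin{align*}
E\big[a(X)[F*(a\mu_V)](Y)\,\big|\,V=v\big]&=(2\pi)^{-n}\int\hat F(\xi)e^{-N_1\|\xi\|^2/2}|\widehat{a\mu_v}(\xi)|^2d\xi\\
&\stackrel{(a)}{\le}(2\pi)^{-n}\int_{\|\xi\|\le\theta\Omega}|\widehat{a\mu_v}(\xi)|^2d\xi\\
&\stackrel{(b)}{\le}\big(\|a\psi\|_2+C\Omega^{n/2}\delta(v)\big)^2 .
\end{align*}
Here $(a)$ uses the sign of $\hat F$. For $(b)$, multiplication by $a$ shifts frequencies by a bounded amount, so $|\widehat{a\mu_v}-\widehat{a\psi}|\le C\delta(v)$ on the ball of integration. The triangle inequality and Plancherel's theorem then apply. By Jensen's inequality and (\ref{delta}),
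\[
\Xi\le h(Y)-2E\ln a(X)+\ln\|a\psi\|_2^2+o(1).
\]

By (\ref{delta}) and $N_1\to0$, the characteristic functions of $X$ and $Y$ converge to $\hat\psi$. Both laws therefore converge weakly to $\psi$, with bounded second moments. Write $h(Y)=-\KL(P_Y\|K)-E\ln K(Y)$. Lower semicontinuity of relative entropy and uniform integrability of $\|Y\|$ give $\limsup h(Y)\le-\int\psi\ln\psi$, which is finite. Thus
\begin{equation}\label{xi}
\limsup\Xi\le-\int\psi\ln\psi-2\int\psi\ln a+\ln\int a^2\psi^2 .
\end{equation}

The function $a_k=\min(\psi^{-1/2},k)$ lies between positive constants. It is an almost-everywhere limit of trigonometric polynomials with the same bounds, obtained from Fej\'er means on growing cubes. Since $\psi\in L^1\cap L^2$, the right side of (\ref{xi}) converges along these polynomials to its value at $a_k$. There the last term is nonpositive. The sum of the first two terms tends to zero as $k\to\infty$, by monotone convergence.
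\end{IEEEproof}

\subsection{The Value of the Side Information}

Given $Y$, the source values that are decoded well must form small clusters that are roughly $\ell$ or more apart. The side information does little more than select a cluster. The next lemma makes this precise.

\begin{lem}\label{l5}
Assume (\ref{regime}), fix $\theta\in(0,1)$, and consider codes whose distortion under $p$ is $D=O(\lambda\min(1,\ell^2))$. Let $w>0$ be functions, possibly varying along the sequence, such that $\sup w/\inf w$ and the Lipschitz constant of $\ln w$ stay bounded. Suppose that, uniformly over all $\theta\ell$-separated sets $\mathcal S$,
\begin{equation}\label{sep}
\sum_{s\in\mathcal S}\frac{p(s)}{w(s)}\le1+o(1).
\end{equation}
Put $A=\int p\,w^{-2/(n+2)}$ and $q=p\,w^{-2/(n+2)}/A$. Then $q\le Cp$, and
\begin{equation}\label{src}
2\pi eD\ge(1-o(1))\,A^{1+2/n}e^{-2I_q(V;Y)/n}.
\end{equation}
\end{lem}
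\begin{IEEEproof}
\emph{Entropy of the error.} The ratio $\rho=p/q=Aw^{2/(n+2)}$ lies between positive constants and has a bounded Lipschitz constant. Also $E[\rho(V)\|V-\hat V\|^2]=nD$. Consider the function
\[
v\mapsto\Big(\frac{\rho(v)}{2\pi D}\Big)^{n/2}\exp\Big(-\frac{\rho(v)\|v-\hat v\|^2}{2D}\Big).
\]
Since $D\to0$, the substitution $v=\hat v+\sqrt Dz$ shows that its integral is $1+o(1)$, uniformly in $\hat v$. Using it as a test density gives
\begin{equation}\label{ent}
h(V|Y,S)\le\frac n2\ln(2\pi eD)-\frac n2E\ln\rho(V)+o(1).
\end{equation}

\emph{Clusters.} Choose $\alpha>0$ with $1-4\alpha>\theta^2$. Put $r=\min(1,\tau)\lambda^\alpha$ and $\eta=\lambda^{1-4\alpha}$, and define
\[
\mathcal G_y=\{v:\Pr(\|g(y,v+\tau G)-v\|>r)\le\eta\}.
\]
The vector $G$ is independent of $(V,Y)$. Markov's inequality and the assumption on $D$ therefore give
\begin{equation}\label{bad}
\Pr(V\notin\mathcal G_Y)\le\frac{CD}{r^2\eta}=O\big(\lambda^{2\alpha}\ln(1/\lambda)\big).
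\end{equation}
Suppose that $v,v'\in\mathcal G_y$ and $\|v-v'\|>2r$. Then the decoder distinguishes $v+\tau G$ from $v'+\tau G$ with both error probabilities at most $\eta$. Hence $Q(\|v-v'\|/(2\tau))\le\eta$, which for small $\lambda$ implies $\|v-v'\|\ge\theta\ell$.

Let $\mathcal S_y$ be a maximal subset of $\mathcal G_y$ whose pairwise distances exceed $2r$. It is $\theta\ell$-separated, and every point of $\mathcal G_y$ is within $2r$ of one of its points.

\emph{Information in $S$.} Put $b=p/w$. For a fixed $y$, define
\[
f_y=\sum_{s\in\mathcal S_y}b(s)\,\varphi_{\tau^2}(\cdot-s)+\lambda\,\varphi_{\sigma_v^2+\tau^2},\qquad
d_y(v)=E\ln\frac{\varphi_{\tau^2}(\tau G)}{f_y(v+\tau G)} .
\]
By (\ref{sep}), $\int f_y\le1+o(1)$. Thus $I(V;S|Y=y)\le E[d_y(V)|Y=y]+o(1)$, uniformly in $y$.

If $v\in\mathcal G_y$, keep in $f_y$ only a term with $\|s-v\|\le2r$. This gives
\begin{equation}\label{d1}
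d_y(v)\le-\ln b(s)+\frac{2r^2}{\tau^2}\le-\ln b(v)+C\lambda^\alpha(1+\|v\|).
\end{equation}
For any other $v$, keep only the last term of $f_y$. This gives
\begin{equation}\label{d2}
d_y(v)\le\ln\frac1\lambda+\frac n2\ln\Big(1+\frac{\sigma_v^2}{\tau^2}\Big)+\frac{\|v\|^2}{2\sigma_v^2}\stackrel{(a)}{\le}-\ln b(v)+C\ln\frac1\lambda .
\end{equation}
To see $(a)$, apply (\ref{sep}) to $\{0\}$, and also average it over the translates of $\ell\mathbb Z^n$. These give $w(0)\ge p(0)/2$ and $\ell^{-n}\int p/w\le2$. Hence $\inf w\ge c\max(1,\ell^{-n})$, and $(a)$ follows from the definition of $\ell$.

The final bounds in (\ref{d1}) and (\ref{d2}) do not involve $\mathcal S_y$, so no measurable choice of these sets is needed. Averaging over $y$ and using (\ref{bad}), we get $I(V;S|Y)\le-E\ln b(V)+o(1)$. Therefore
\[
h(V|Y,S)=h(V)-I_q(V;Y)-I(V;S|Y)\ge E\ln\frac{\rho(V)}{w(V)}-I_q(V;Y)-o(1).
\]
Combining this with (\ref{ent}) and the identity $\rho^{1+n/2}/w=A^{1+n/2}$ gives (\ref{src}).
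\end{IEEEproof}

\section{The Optimum Distortion}

In this section, we match the schemes with the bounds. For any $w$ as in Lemma~\ref{l5}, Lemmas~\ref{l4} and~\ref{l5} give
\begin{equation}\label{master}
D\ge(1-o(1))\,\lambda\,A^{1+2/n}M(\Delta)^{-2/n},
\end{equation}
with $\Delta=1$ under (\ref{leak}) and $\Delta=\Delta_f$ under (\ref{stealth}). Each lower bound below has order $\lambda\min(1,\ell^2)$. The assumption on $D$ in Lemma~\ref{l5} thus holds for any subsequence of codes that would violate it, and costs no generality.

\subsection{Zero Delay}

\begin{thm}\label{t1}
Let $n=1$. In the limit (\ref{regime}), with $\sigma_t\in(0,\sigma_v)$ varying arbitrarily,
\begin{equation}
D_1\sim\frac{\lambda}{4\pi^2}\Big(\int_0^\ell p_\ell(v)^{1/3}dv\Big)^3 .
\end{equation}
In particular,
\begin{equation}
D_1\sim\frac{3\sqrt3}{2\pi}\,\sigma_v^2\lambda\quad\text{if }\ell\to\infty,\qquad
D_1\sim\frac{2}{\pi^2}\,\sigma_t^2\lambda\ln\frac1\lambda\quad\text{if }\ell\to0 .
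\end{equation}
The first case includes every fixed $\sigma_t$.
\end{thm}
\begin{IEEEproof}
We first check (\ref{sep}) for $w=p_L$ with $L\le\theta\ell$. Put $\Phi(v)=\sum_{k\le0}p(v+kL)/p_L(v)$. Then
\[
\frac{\Phi(v)}{1-\Phi(v)}=\frac{\sum_{k\le0}e^{-(2vkL+k^2L^2)/(2\sigma_v^2)}}{\sum_{k\ge1}e^{-(2vkL+k^2L^2)/(2\sigma_v^2)}} .
\]
The numerator increases with $v$ and the denominator decreases. So $\Phi$ is increasing, with values in $(0,1)$. Moreover, $p(s)/p_L(s)=\Phi(s)-\Phi(s-L)$. For an $L$-separated set the intervals $(s-L,s]$ are disjoint, so the sum in (\ref{sep}) is at most $1$.

If $L$ stays bounded, the other conditions on $w$ follow from (\ref{fold}). Since $A^3=B(L)$ and $M(1)=2\pi$, (\ref{master}) gives
\begin{equation}\label{low1}
D_1\ge(1-o(1))\,\lambda B(L)/(4\pi^2).
\end{equation}

It suffices to treat subsequences on which $\ell\to\ell_0\in[0,\infty]$. If $\ell_0<\infty$, take $L=\theta\ell$ in (\ref{low1}). Together with Lemmas~\ref{l1} and~\ref{l2}, this yields
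\[
(1-o(1))B(\theta\ell)\le4\pi^2D_1/\lambda\le(1+o(1))\,\theta^{-2}B(\ell/\theta).
\]
Now let $\theta\to1$, using the continuity of $B$ if $\ell_0>0$ and $B(L)\sim L^2$ if $\ell_0=0$.

If $\ell_0=\infty$, then (\ref{low1}) holds for every fixed $L$, and we let $L\to\infty$. Lemmas~\ref{l1} and~\ref{l3} give the matching upper bound. The two special cases follow from the limits of $B$, and from $\tau\sim\sigma_t$ when $\ell\to0$.
\end{IEEEproof}

For long blocks, (\ref{known}) shows that the side information always reduces the distortion by the factor $\sigma_t^2/\sigma_v^2$. At zero delay, it has no first-order value until $\sigma_t^2/\sigma_v^2$ falls to the order of $1/\ln(1/\lambda)$.

\subsection{Arbitrary Fixed Blocklength}

Define
\begin{equation}
\kappa_n=\frac{(1+2/n)^{1+n/2}}{8\,\Gamma(1+n/2)^{2/n}},\qquad\text{so that}\qquad B_nM(\Delta)^{-2/n}=\sigma_v^2\kappa_n\Delta^{-2/n}.
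\end{equation}

\begin{thm}\label{t2}
Fix $n$ and $\sigma_t$. In the limit (\ref{regime}),
\begin{equation}
\kappa_n\le\liminf\frac{D_n}{\sigma_v^2\lambda}\le\limsup\frac{D_n}{\sigma_v^2\lambda}\le\limsup\frac{D_n^{\psi_0}}{\sigma_v^2\lambda}\le\kappa_n\Delta_n^{-2/n}\le4\kappa_n .
\end{equation}
\end{thm}
\begin{IEEEproof}
For the upper bound, let $\Lambda^*$ be a densest lattice. Apply Lemmas~\ref{l1} and~\ref{l3} with (\ref{M}), and let $\theta\to1$ and $\gamma\to0$.

For the lower bound, take $w=p+t$ with a fixed $t>0$. This function lies between positive constants, and $\ln w$ is Lipschitz. Since $\sigma_t$ is fixed, $\ell\to\infty$. A $\theta\ell$-separated set has at most one point of norm less than $\theta\ell/2$, and that point contributes at most $1$ to (\ref{sep}). The other points are eventually $1$-separated, so the Gaussian decay of $p$ makes their total contribution uniformly $o(1)$. Thus (\ref{master}) applies with $\Delta=1$. As $t\to0$, monotone convergence gives $A^{1+2/n}\to B_n$.
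\end{IEEEproof}

Stirling's formula gives $\kappa_n\sim e^2/(4n)$. The coefficient of $\lambda$ is therefore inversely proportional to the blocklength, up to a bounded factor.

\subsection{Blocklengths Eight and Twenty-Four}

\begin{thm}\label{t3}
Fix $n$ and $\sigma_t$. In the limit (\ref{regime}), for every cover $\psi$ and every auxiliary function $f$,
\begin{equation}\label{lp}
\liminf\frac{D_n^\psi}{\sigma_v^2\lambda}\ge\kappa_n\Delta_f^{-2/n}.
\end{equation}
Consequently,
\begin{align}
D_8^{\psi_0}&\sim\frac{(5/4)^5}{4\pi}\,\sigma_v^2\lambda\approx0.243\,\sigma_v^2\lambda,\\
D_{24}^{\psi_0}&\sim\frac{(13/12)^{13}}{8\pi}\,\sigma_v^2\lambda\approx0.113\,\sigma_v^2\lambda,
\end{align}
and no cover gives a smaller constant. The block scheme attains these constants when $\Lambda^*$ is a scaled $E_8$ or Leech lattice.
\end{thm}
\begin{IEEEproof}
Repeat the lower bound of Theorem~\ref{t2} with $\Delta=\Delta_f$ in (\ref{master}). This proves (\ref{lp}). For the functions of \cite{viaz,ckmrv}, $\Delta_f$ is the density of $E_8$ or of the Leech lattice, so (\ref{lp}) meets the upper bound of Theorem~\ref{t2}. The values follow from $M(\Delta_8)=(4\pi)^8/16$ and $M(\Delta_{24})=(4\pi)^{24}$.
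\end{IEEEproof}

The recent computer-assisted preprint \cite{plane} constructs a sharp auxiliary function in the plane. Given that result, the same proof yields $D_2^{\psi_0}\sim(\sqrt3/\pi)\sigma_v^2\lambda$, attained with the hexagonal lattice.

\section{SNR Mismatch Analysis}

In this section, $\sigma_t$ is fixed and the actual noise variance $N_{1a}$ is known only to the receiver. The encoder of the block scheme does not depend on the noise of the main channel. Lemma~\ref{l3} and Theorem~\ref{t1} therefore give the following for $n=1$.

For each $\gamma>0$ there are $\epsilon_0,\lambda_0>0$ such that, for each $\epsilon<\epsilon_0$, a single encoder is within a factor $1+\gamma$ of the optimum zero-delay distortion for all
\[
N_{1a}\le\frac{\lambda_0N_2}{\ln(1/\epsilon)} .
\]
This encoder has distortion exponent $1$ in the sense of \cite{bp}. By Theorem~\ref{t3}, the same holds for $n=8$ and $n=24$, relative to $D_n^{\psi_0}$. By data processing, secrecy is preserved if the eavesdropper's actual noise variance exceeds $N_2$.

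The results also show how quickly the leakage may be reduced as $SNR_1=P/N_1$ grows. If $\epsilon=SNR_1^{-a}$ with $a>0$, the uncoded scheme has exponent $\max(1-a,0)$ by (\ref{known}). In contrast, Theorem~\ref{t2} gives $D_n=\Theta(\ln SNR_1/SNR_1)$, so the optimum exponent is still $1$. If $\epsilon=\exp(-SNR_1^a)$ with $0<a<1$, the optimum exponent is exactly $1-a$ for every fixed $n$.

\section{Conclusions}

We studied the secure transmission of a Gaussian source at fixed blocklength, in the limit where the leakage and $\lambda$ both vanish. We found the optimum zero-delay distortion for every quality of side information. For a fixed quality, we found the optimum to within a factor of four at every blocklength, and exactly at blocklengths $8$ and $24$ under effective secrecy with the best fixed cover.

We have not shown that the cover can be dropped from Theorem~\ref{t3}. Under the leakage constraint alone, our bounds differ by factors of about $1.41$ for $n=8$ and $1.68$ for $n=24$.

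\end{document}
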